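# Fourier Approximation under Arbitrary Distributions and a Constant-Size Lifting Theorem for Sign-Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Least square learning under a non-uniform distribution needs a function space that approximates the target. We show that, for every target and every distribution, any such space can be replaced by low degree polynomials. If a $K$-dimensional space approximates the target when its $n$ variables are hidden among $O(n)$ variables, then polynomials of degree $O(\log(K/\epsilon))$ approximate it with an error larger by at most $\epsilon$. No condition on small probabilities or eigenvalues is needed.

We also prove the corresponding statement for sign representation. There is a fixed gadget $G$ such that $f\circ G^n$ has sign-rank at least $2^{d/40-1}$ for every Boolean function $f$ of threshold degree $d$. This settles the constant-size lifting problem for unbounded-error communication. It also improves the Sherstov–Wu sign-rank lower bounds for $\mathbf{AC}^0$ at every depth from five on.

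## 1 Introduction

Many algorithms in the PAC learning model [2] fix a space $\mathcal P$ of real functions of moderate dimension $K$ and search for a hypothesis $\mathrm{sign}(g)$ with $g\in\mathcal P$. The standard example is the Low Degree Learning Algorithm [3] for the uniform distribution. Yamaguchi [1] asked how to carry this algorithm over to an arbitrary distribution $D$, and divided the question in two. The "Fourier analysis part" is to choose $\mathcal P$ so that

$$\min_{g\in\mathcal P}\|f-g\|_D^2=\min_{g\in\mathcal P}\mathop{\mathrm E}_{z\sim D}\left[(f(z)-g(z))^2\right]$$

is small for every target $f$. The "algorithm part" is to find the minimizer from examples. His least square algorithm GFAA solves the second part when few instances have probability far below $2^{-n}$. The first part is left as an assumption.

The first part is the real obstacle, since low degree polynomials are known to fail under some distributions, already for $\mathbf{AC}^0$ [4, 5]. In this paper we ask whether some other space can succeed where they fail. The space is chosen before the target is known, so it has to work wherever the relevant variables are placed among irrelevant ones.

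Negative answers are known in restricted settings. Krause and Pudlák [6] treated sign representation by spaces spanned by Fourier characters. Sherstov's pattern matrix method [7] treats arbitrary spaces when the approximating functions are bounded on the whole domain. The general case is harder, because a function can behave well where $D$ has its mass and be arbitrarily large elsewhere. Building on Forster's theorem [8], Sherstov [9] and Razborov and Sherstov [10] overcame this for *smooth* distributions, which give probability not far below $2^{-n}$ to all but a few instances. This is a condition of the same kind as the one in [1].

Removing the smoothness condition is a known problem in communication complexity, where it is called lifting threshold degree to sign-rank. A sequence of papers, including [10, 5, 11], constructs smooth hard distributions for particular functions, and Bun, Mande and Thaler [11] point out the lack of a theorem for all functions. Bun and Juvekar [12] state the "dream lifting theorem" for this model: for some gadget $G$ of *constant size* and every $f$, the unbounded-error communication complexity of $f\circ G^n$ is $\Omega(\deg_\pm f)$.

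We prove this statement (Theorem 3.2), also for partial functions. We also prove a least square version that holds for each distribution separately (Theorem 3.1). Thus, for concept classes closed under renaming variables and adding irrelevant ones, the Fourier analysis part can be carried out in dimension $K$ only if it can be carried out in degree $O(\log K)$.

The proof uses several earlier ideas.

- Our gadget is the product of two copies of the gadget of [7], pointing in opposite directions.
- Correcting a distribution by subtracting a least square fit appears in [16].
- Rank lower bounds were lifted by dimension counting in [14], with gadgets that grow with $n$.
- Letting a random party control each coordinate is familiar from [15].
- Our rescaling of rows and columns is related to Forster's [8] and to the reweighting of leverage scores in [17].

The new steps are Lemmas 3.3 and 3.4, whose bounds do not depend on $n$.

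Section 2 contains the definitions and standard tools. Section 3 states and proves the theorems, and then applies them to concept classes.

## 2 Preliminaries

We write $[n]:=\{1,\dots,n\}$ and $\chi_S(z):=\prod_{l\in S}z_l$. The degree of a function on $\{-1,+1\}^n$ is the largest $|S|$ in its Fourier expansion. We use $\mathrm{sign}(0)=0$ and $\log=\log_2$. For a random variable $V$, let $\|V\|_q:=(\mathrm E|V|^q)^{1/q}$. Relative entropy is $\mathrm{KL}(\mu\|\nu):=\mathrm E_\mu[\ln(\mu/\nu)]$. Throughout, $K$ is a positive integer.

**Definition 2.1.** Let $Z\subseteq\{-1,+1\}^n$ and $f:Z\to\{-1,0,+1\}$. The *threshold degree* $\deg_\pm f$ is the least degree of a polynomial $p$ with $\mathrm{sign}(p)=f$ on $Z$. The *sign-rank* of a possibly partial matrix of signs is the least rank of a real matrix that has these signs.

Boolean functions are the case $Z=\{-1,+1\}^n$ with the value $0$ unused. The next lemma is Motzkin's transposition theorem (see [20]).

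**Lemma 2.2.** Let $Z$ be a finite set, $f:Z\to\{-1,0,+1\}$, and let $\mathcal P$ be a linear space of real functions on $Z$. Suppose that no $g\in\mathcal P$ has $\mathrm{sign}(g)=f$. Then there is $\psi:Z\to\mathbf R$ such that $\psi f\ge0$, $\psi f$ is not identically zero, and $\sum_z\psi(z)g(z)=0$ for all $g\in\mathcal P$.

We now define the gadget. No attempt is made to optimize its size.

**Definition 2.3.** Let $\Lambda:=[2^{28}]\times[2^{10}]$ and $m:=|\Lambda|=2^{38}$. The sets $\{r\}\times[2^{10}]$ are called *groups*. A *transversal* is a subset of $\Lambda$ with exactly one element in each group. Let

$$\Gamma:=\Lambda\times\{-1,+1\}\times\{-1,+1\}^{\Lambda},\qquad N:=|\Gamma|.$$

An element of $\Gamma$ consists of a *pointer*, a *sign* and a *table*. For $x=(i,s,\alpha)$ and $y=(j,t,\beta)$ in $\Gamma$, let

$$G(x,y):=s\,\beta_i\cdot t\,\alpha_j .$$

For $x,y\in\Gamma^n$, let $G^n(x,y):=(G(x_l,y_l))_{l\in[n]}$.

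Note that $G$ is symmetric and that $N$ is an absolute constant. The *fiber* of $z\in\{-1,+1\}^n$ is the set of $(x,y)$ with $G^n(x,y)=z$. Let $U_z$ be the uniform distribution on it. The $n$ coordinates are independent under $U_z$. Since flipping a sign negates $G$, each of $x$ and $y$ is uniform on $\Gamma^n$ under $U_z$. For a real matrix $M$ indexed by $\Gamma^n\times\Gamma^n$, we write

$$\mathrm E_z[M]:=\mathop{\mathrm E}_{(x,y)\sim U_z}[M(x,y)],\qquad \|M\|_{q,z}:=\mathrm E_z\left[|M|^q\right]^{1/q}.$$

**Definition 2.4.** A pair $(X,Y)$ of finitely valued random variables is *hypercontractive* if, for all real functions $u$ and $v$,

$$\mathrm E[u(X)v(Y)]\le\|u(X)\|_{4/3}\,\|v(Y)\|_{4/3}.$$

The property holds when one member is constant. It is preserved when each member is replaced by a function of itself. The following facts are standard (see [18] for (a) and (b)), and we include their proofs.

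**Lemma 2.5.**

(a) If $(X_1,Y_1)$ and $(X_2,Y_2)$ are independent hypercontractive pairs, then $((X_1,X_2),(Y_1,Y_2))$ is hypercontractive.

(b) If $\nu$ is the law of a hypercontractive pair, then every joint law $\mu$ satisfies

$$\mathrm{KL}(\mu_X\|\nu_X)+\mathrm{KL}(\mu_Y\|\nu_Y)\le\tfrac43\,\mathrm{KL}(\mu\|\nu).$$

In particular, if $\mu$ and $\nu$ have the same conditional law of $Y$ given $X$, then $\mathrm{KL}(\mu_Y\|\nu_Y)\le\frac13\mathrm{KL}(\mu_X\|\nu_X)$.

(c) Suppose that the law of $(X,Y)$ has density at most $L$ with respect to the product of its marginals, and that $\mathrm{Var}(\mathrm E[u(X)\mid Y])\le\rho^2\,\mathrm{Var}(u(X))$ for all $u$. If $L\rho\le1/9$, then $(X,Y)$ is hypercontractive.

*Proof.* For (a), apply the inequality to the first pair with the second one fixed, and then apply it to the second pair.

For (b), we may assume that $\mathrm{KL}(\mu\|\nu)$ is finite. Let $u=\mu_X/\nu_X$ and $v=\mu_Y/\nu_Y$. By Jensen's inequality and hypercontractivity,

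$$\mathrm E_\mu\left[\ln\left((uv)^{3/4}\,\nu/\mu\right)\right]\le\ln\mathrm E_\nu\left[(uv)^{3/4}\right]\le0 .$$

This is the first assertion. In the special case, $\mathrm{KL}(\mu\|\nu)=\mathrm{KL}(\mu_X\|\nu_X)$.

For (c), the covariance is a bilinear form of norm at most $L$ on $L^1\times L^1$ and at most $\rho$ on $L^2\times L^2$, also for complex functions. By the Riesz–Thorin theorem, its norm on $L^{4/3}\times L^{4/3}$ is at most $\sqrt{L\rho}\le1/3$. Hence

$$\mathrm E[uv]\le\mathrm E[u]\,\mathrm E[v]+\tfrac13\|u-\mathrm Eu\|_{4/3}\,\|v-\mathrm Ev\|_{4/3}.$$

The convexity inequality of Ricard and Xu [19] states that $(\mathrm Eu)^2+(q-1)\|u-\mathrm Eu\|_q^2\le\|u\|_q^2$ for $1<q\le2$. We apply it with $q=4/3$ and use the Cauchy–Schwarz inequality. □

**Lemma 2.6.** The following pairs are hypercontractive.

(i) A uniform $i\in\Lambda$, and a uniform transversal $I$ containing $i$.

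(ii) A uniform $\beta\in\{-1,+1\}^\ell$, and a uniform tuple of $q$ distinct positions together with the bits of $\beta$ at these positions. Here $(q,\ell)=(1,2^{10})$ or $(4,m)$.

(iii) $(x,y)\sim U_z$, for any $n$ and $z$.

*Proof.* We check the condition of Lemma 2.5(c).

In (i), $L=2^{10}$. The conditional mean $\mathrm E[u\mid I]$ is the average of $2^{28}$ independent values of $u$, one from each group. Its variance is at most $2^{-28}\mathrm{Var}(u)$, so we can take $\rho=2^{-14}$.

In (ii), $L=2^q$. The variance of the conditional mean is $\sum_{S\ne\emptyset}\hat u(S)^2\Pr[S\text{ is revealed}]$, which is at most $(q/\ell)\mathrm{Var}(u)$. So $L\rho\le1/16$ in both cases.

In (iii), we may assume $n=1$ by Lemma 2.5(a). The density is $1+zG$, so $L=2$. Let $u_{ij}:=\mathrm E_{s,\alpha}[u(i,s,\alpha)\,s\alpha_j]$. Then $\mathrm E[u\mid y]=\mathrm Eu+(zt/m)\sum_i\beta_iu_{ij}$. Its variance is $m^{-3}\sum_{i,j}u_{ij}^2$, which is at most $m^{-2}\mathrm{Var}(u)$ by Bessel's inequality. So we can take $\rho=1/m$. □

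## 3 From Arbitrary Function Spaces to Low Degree Polynomials

We first describe how a learning problem is hidden among irrelevant variables. Let $f:\{-1,+1\}^n\to\{-1,+1\}$, and let $D$ be a distribution on $\{-1,+1\}^n$. Take $Nn$ Boolean variables $w_{l,\gamma}$, where $l\in[n]$ and $\gamma\in\Gamma$. For $x\in\Gamma^n$, define

$$f_x(w):=f(w_{1,x_1},\dots,w_{n,x_n}).$$

To draw $w$ from the distribution $D_x$, draw $z\sim D$, draw $y$ uniformly subject to $G^n(x,y)=z$, and put $w=w(y)$, where $w(y)_{l,\gamma}:=G(\gamma,y_l)$. The $n$ variables read by $f_x$ then have law $D$. So each $(f_x,D_x)$ is the problem $(f,D)$ with irrelevant variables added.

**Theorem 3.1.** Let $f$ and $D$ be arbitrary, and let $0<\epsilon\le1$. For every space $\mathcal P$ of real functions on $\{-1,+1\}^{Nn}$ of dimension at most $K$, there is $x\in\Gamma^n$ such that

$$\min_{g\in\mathcal P}\|f_x-g\|_{D_x}\ \ge\ \min_{\deg p\,\le\,40\log(4K/\epsilon)}\|f-p\|_D-\epsilon. \tag{1}$$

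The second theorem rules out even an arbitrarily small advantage.

**Theorem 3.2.** Let $Z\subseteq\{-1,+1\}^n$ and $f:Z\to\{-1,0,+1\}$. Let $M$ be a real matrix of rank at most $K$ such that $\mathrm{sign}(M(x,y))=f(G^n(x,y))$ whenever $G^n(x,y)\in Z$. Then

$$\deg_\pm f\le40\log(2K). \tag{2}$$

We outline the proof. In both theorems we are given a matrix $M$ of rank at most $K$, and we want to replace the function $z\mapsto\mathrm E_z[M]$ by a low degree polynomial. Truncating its Fourier expansion does not work, because large values on other fibers enter the truncation error.

In Section 3.1 we construct a polynomial whose error at $z$ is small relative to the $L^4$ norm of $M$ on the fiber of $z$ alone. In Section 3.2 we rescale rows and columns so that, on average over the fibers that matter, the $L^4$ norm exceeds the $L^1$ norm by only a polynomial factor. Section 3.3 combines the two steps.

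### 3.1 Least square correction of the distribution on a fiber

**Lemma 3.3.** Let $M$ be a matrix on $\Gamma^n\times\Gamma^n$ of rank at most $K$, and let $k\ge0$ be an integer. There is a polynomial $p$ of degree at most $2k$ such that, for every $z\in\{-1,+1\}^n$,

$$\left|p(z)-\mathrm E_z[M]\right|\le3\sqrt{K3^{-k}}\;\|M\|_{4,z}. \tag{3}$$

We will choose a random submatrix on which each $z_l$ depends only on the row or only on the column. The rows alone reveal nothing about which case occurs, and neither do the columns. Each side then removes the high degree terms in its own half of the coordinates.

Let $H:=\{-1,+1\}^2$. It has one trivial and three nontrivial Fourier characters. In each of the $n$ coordinates, make the following choices, all independently.

1. Choose a pair $(\xi,\eta)$ of characters of $H$, uniformly among the six pairs in which exactly one character is trivial.
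2. Choose uniform signs $\sigma,\tau$ and uniform points $a,b\in H$.
3. Choose uniform tables $\alpha,\beta$, a uniform tuple of distinct pointers $(i_h)_{h\in H}$, and another such tuple $(j_h)_{h\in H}$.

Define maps $X,Y:H\to\Gamma$ by

$$X(h):=\left(i_h,\ \sigma\,\xi(h)\,\beta_{i_h},\ \alpha\right),\qquad Y(h):=\left(j_h,\ \tau\,\eta(h)\,\alpha_{j_h},\ \beta\right).$$

From now on the same letters denote the tuples over all $n$ coordinates. Thus $a,b\in H^n$ and $X,Y:H^n\to\Gamma^n$. We identify $\xi$ with the character $\xi(a)=\prod_l\xi_l(a_l)$ of $H^n$. Its *weight* $|\xi|$ is the number of nontrivial $\xi_l$. The same conventions apply to $\eta$.

Put $z:=G^n(X(a),Y(b))$. By the definition of $G$,

$$z_l=\sigma_l\tau_l\,\xi_l(a_l)\,\eta_l(b_l). \tag{4}$$

In particular, $z$ is a function of $\omega:=(\xi,\eta,\sigma,\tau,a,b)$.

**Claim 1.** The point $z$ is uniform and independent of $(\xi,\eta,a,b)$. Given $z$, the pair $(X(a),Y(b))$ has law $U_z$. Each of $X$ and $Y$ is independent of $\omega$. Given $\omega$, the pair $(X,Y)$ is hypercontractive.

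*Proof.* It is enough to consider one coordinate. The first assertion follows from (4), since $\sigma$ is uniform. Because of $\sigma$ and $\tau$, the pair $(X(a),Y(b))$ is uniform on $\Gamma\times\Gamma$. This gives the second assertion.

Now fix $\omega$. The pointers $i_h$ are distinct, so the four bits $\beta_{i_h}$ are uniform and independent of each other, of these pointers and of $\alpha$. Hence the law of $X$ does not depend on $\omega$. The same holds for $Y$.

Finally, $X$ is a function of $\left((i_h,\beta_{i_h})_h,\ \alpha\right)$, and $Y$ is a function of $\left(\beta,\ (j_h,\alpha_{j_h})_h\right)$. The last assertion follows from Lemmas 2.6(ii) and 2.5(a). □

Write $M(x,y)=\sum_{r=1}^Ku_r(x)v_r(y)$. For $0\le q\le n$, define a space of functions on $H^n$ by

$$\mathcal W_{X,q}:=\mathrm{span}\left\{(u_r\circ X)\cdot\xi'\ :\ r\in[K],\ \xi'\text{ a character with }|\xi'|<q-k\right\}.$$

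Let $\Pi_{X,q}$ be the orthogonal projection onto this space under the uniform distribution on $H^n$. Define $\Pi'_{Y,q}$ in the same way from the functions $v_r\circ Y$. The corrections are

$$e_1:=\xi(a)\cdot\left(\Pi_{X,|\xi|}\,\xi\right)(a),\qquad e_2:=\eta(b)\cdot\left(\Pi'_{Y,|\eta|}\,\eta\right)(b),$$

and our polynomial is

$$p(z):=\mathrm E\left[(1-e_1)(1-e_2)\,M(X(a),Y(b))\ \middle|\ z\right]. \tag{5}$$

**Claim 2.** $\deg p\le2k$.

*Proof.* Let $|S|>2k$. Since $z$ is uniform,

$$\hat p(S)=\mathrm E\left[\chi_S(z)(1-e_1)(1-e_2)M(X(a),Y(b))\right].$$

Fix all random choices except $a$ and $b$. Let $\xi_S:=\prod_{l\in S}\xi_l$, and let $\xi^\perp:=\xi-\Pi_{X,|\xi|}\xi$, so that $1-e_1=\xi(a)\xi^\perp(a)$. Define $\eta_S$ and $\eta^\perp$ likewise. By (4), the expectation over $a$ and $b$ equals

$$\pm\sum_{r=1}^K\left\langle\xi^\perp,\ (u_r\circ X)\,\xi\,\xi_S\right\rangle\left\langle\eta^\perp,\ (v_r\circ Y)\,\eta\,\eta_S\right\rangle. \tag{6}$$

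Let $T$ be the set of $l$ for which $\xi_l$ is nontrivial. Then $\eta_l$ is nontrivial exactly for $l\notin T$, and

$$|\xi\xi_S|=|\xi|-|S\cap T|,\qquad|\eta\eta_S|=|\eta|-|S\setminus T|.$$

If $|S\cap T|>k$, then $(u_r\circ X)\xi\xi_S\in\mathcal W_{X,|\xi|}$, and every first factor in (6) is zero. Otherwise $|S\setminus T|>k$, and every second factor is zero. □

**Claim 3.** Let $\delta:=K3^{-k}$. Given any value of $z$, each of $\|e_1\|_2$, $\|e_2\|_2$ and $\|e_1e_2\|_{3/2}$ is at most $\sqrt\delta$.

*Proof.* A character of weight $q$ occurs as $\xi$ with probability $2^{-n}3^{-q}$, and $(\xi,a)$ is independent of $X$. Characters are orthonormal, so

$$\sum_{|\xi|=q}\|\Pi_{X,q}\,\xi\|_2^2\le\dim\mathcal W_{X,q}\le K\sum_{j<q-k}\binom nj3^j .$$

Therefore

$$\mathrm E[e_1^2]\le K\sum_{j=0}^n2^{-n}\binom nj\sum_{q>j+k}3^{j-q}\le\delta. \tag{7}$$

The same bound holds for $e_2$.

By Claim 1, $\mathrm E[e_1^2\mid\omega]$ is a function $\kappa_1(\xi,a)$, and $\mathrm E[e_2^2\mid\omega]$ is a function $\kappa_2(\eta,b)$. Since $z$ is a function of $\omega$ and is independent of $(\xi,\eta,a,b)$, both bounds remain valid given $z$.

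For the product, hypercontractivity of $(X,Y)$ gives

$$\mathrm E\left[|e_1e_2|^{3/2}\ \middle|\ \omega\right]\le(\kappa_1\kappa_2)^{3/4}.$$

A projection does not increase the norm, so $\mathrm E_b[\kappa_2(\eta,b)]\le1$ for every $\eta$. As $b$ is independent of $(\xi,\eta,a)$, we get $\mathrm E[\kappa_1\kappa_2\mid z]\le\mathrm E[\kappa_1]\le\delta$. Jensen's inequality now gives $\mathrm E[|e_1e_2|^{3/2}\mid z]\le\delta^{3/4}$. □

By (5) and Claim 1,

$$|p(z)-\mathrm E_z[M]|\le\mathrm E\left[(|e_1|+|e_2|+|e_1e_2|)\,|M(X(a),Y(b))|\ \middle|\ z\right].$$

By Hölder's inequality and Claim 3, this is at most $3\sqrt\delta\,\|M\|_{3,z}\le3\sqrt\delta\,\|M\|_{4,z}$. Together with Claim 2, this proves Lemma 3.3.

### 3.2 Rescaling rows and columns

The next lemma allows arbitrary weights $c(z)$ on the fibers. It takes the place of the smoothness condition.

**Lemma 3.4.** Let $M$ have rank at most $K$, let $c:\{-1,+1\}^n\to[0,\infty)$, and suppose that $\sum_zc(z)\|M\|_{1,z}>0$. For every $\lambda>0$, there are $\theta\in(0,1]$ and functions $u,v:\Gamma^n\to[0,\infty)$ with the following properties. Each of $u$ and $v$ is nonzero on at most a $\theta$ fraction of $\Gamma^n$, and the matrix

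$$M'(x,y):=\exp(-u(x)-v(y))\,M(x,y)$$

satisfies

$$\theta\lambda=\sum_zc(z)\|M'\|_{4,z}\le K^{14}\theta^{-7}\sum_zc(z)\|M'\|_{1,z}. \tag{8}$$

We may set $c(z)=0$ on every fiber where $M$ vanishes identically. Let $\Phi(u,v):=\sum_zc(z)\|M'\|_{4,z}$. This is a positive differentiable function. Choose $u,v\ge0$ to minimize

$$\Phi(u,v)+\lambda\left(\mathrm E[u]+\mathrm E[v]\right),$$

where the expectations are uniform. The minimum exists because the sublevel sets are compact. Put $\theta:=\Phi/\lambda$, and define two distributions on triples $(z,x,y)$ by

$$\pi_0(z,x,y):=\frac{c(z)\|M'\|_{4,z}}{\Phi}\,U_z(x,y),\qquad\pi(z,x,y):=\pi_0(z,x,y)\,\frac{M'(x,y)^4}{\|M'\|_{4,z}^4}.$$

Both are zero when $c(z)=0$, and they have the same marginal on $z$.

Differentiation gives $\partial\Phi/\partial u(x)=-\Phi\,\pi(x)$, where $\pi(x)$ is the marginal probability of $x$. The same holds for $v$. At the minimum we therefore have

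$$\theta\,\pi(x)\le N^{-n},\qquad\theta\,\pi(y)\le N^{-n}, \tag{9}$$

with equality when $u(x)>0$ or $v(y)>0$, respectively. Summing the inequalities shows that $\theta\le1$. Summing the equalities shows that $u$ and $v$ are each nonzero on at most a $\theta$ fraction.

It remains to prove the inequality in (8), for which we bound $\mathrm{KL}(\pi\|\pi_0)$. For tuples of variables $V$ and $W$, write

$$\Delta(V\mid W):=\mathrm E_\pi\left[\ln\frac{\pi(V\mid W)}{\pi_0(V\mid W)}\right].$$

This conditional relative entropy is nonnegative and obeys the chain rule. By (9), both $\Delta(x)$ and $\Delta(y)$ are at most $\ln(1/\theta)$.

We introduce a variable $R$, generated from $(x,y)$ by the same rule under $\pi$ and $\pi_0$. Consider one coordinate, with $x=(i,s,\alpha)$ and $y=(j,t,\beta)$. Choose independent uniform transversals $I\ni i$ and $J\ni j$, and put

$$R:=(I,J,B),\qquad B_{i'j'}:=s\,\beta_i\,\beta_{i'}\,\alpha_{j'}\quad(i'\in I,\ j'\in J).$$

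The value of $R$ determines a set of rows

$$A(R):=\left\{(i',s',\alpha')\in\Gamma\ :\ i'\in I,\ s'\alpha'_{j'}=B_{i'j'}\text{ for all }j'\in J\right\}.$$

For $n$ coordinates, we make these choices independently, and $A(R)$ is the product of the $n$ sets.

**Claim 4.** $\Delta(x\mid y,z,R)\le\Delta(x\mid R)+2\ln K$.

*Proof.* Consider one coordinate, and suppose that $R$ arises from $(x,y)$. A row $x'=(i',s',\alpha')$ lies in $A(R)$ if and only if

$$i'\in I\quad\text{and}\quad s'\beta_{i'}\alpha'_{j'}=s\beta_i\alpha_{j'}\ \text{ for all }j'\in J .$$

This is also exactly the condition under which $(x',y)$ can produce $R$. In that case it does so with the same probability as $(x,y)$, since all pointers lie in equally many transversals. Taking $j'=j$ shows that $G(x',y)=G(x,y)$.

Now take all $n$ coordinates and condition on $(y,z,R)$. By the preceding paragraph, $x$ is uniform on $A(R)$ under $\pi_0$. Under $\pi$, its law on $A(R)$ is proportional to $M'(x,y)^4$. In particular $\pi_0(x\mid y,z,R)=\pi_0(x\mid R)$, and so

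$$\Delta(x\mid y,z,R)-\Delta(x\mid R)=\mathrm E_\pi\left[\ln\frac{\pi(x\mid y,z,R)}{\pi(x\mid R)}\right]. \tag{10}$$

The entrywise square of $M'$ has rank at most $K^2$. Restrict its columns to $A(R)$, and take an orthonormal basis $\{\phi_r\}$ of their span with respect to the counting measure. Let $\ell_R(x):=\sum_r\phi_r(x)^2$, so that $\sum_x\ell_R(x)\le K^2$.

Each law $\pi(\cdot\mid y,z,R)$ is the entrywise square of a unit vector in this span. Hence it is at most $\ell_R$, by the Cauchy–Schwarz inequality. By Jensen's inequality, (10) is at most

$$\ln\mathrm E_\pi\left[\frac{\ell_R(x)}{\pi(x\mid R)}\right]\le\ln K^2.$$

□

**Claim 5.** We have

$$\Delta(R\mid y,z)\le\tfrac13\Delta(x\mid y,z)\qquad\text{and}\qquad\Delta(R\mid x)\le\tfrac13\Delta(y\mid x,z).$$

*Proof.* We show that, under $\pi_0$, the pair $(x,R)$ is hypercontractive given $(y,z)$, and the pair $(y,R)$ is hypercontractive given $(x,z)$. By Lemma 2.5(a), it is enough to check one coordinate.

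Fix $(y,z)$, and describe $x$ by $(i,s,\tilde\alpha)$, where $\tilde\alpha:=s\beta_i\alpha$. The condition $G(x,y)=z$ says that $\tilde\alpha_j=tz$. Thus $i$, $s$ and the other bits of $\tilde\alpha$ are independent and uniform. Since $B_{i'j'}=\beta_{i'}\tilde\alpha_{j'}$, the variable $R$ is a function of the following data:

- the transversal $I\ni i$;
- in each group not containing $j$, a uniform position and the bit of $\tilde\alpha$ at that position.

These come from independent pairs of types (i) and (ii) in Lemma 2.6. The remaining parts of $x$ are independent of them. So $(x,R)$ is hypercontractive, and Lemma 2.5(b) gives the first inequality.

Next fix $(x,z)$, and put $\tilde\beta:=\beta_i\beta$, so that $\tilde\beta_i=1$. The pointer $j$, the bit $\beta_i$ and the bits $\tilde\beta_{i'}$ with $i'\ne i$ are independent and uniform. They determine $t$. Since $B_{i'j'}=s\alpha_{j'}\tilde\beta_{i'}$, the variable $R$ is a function of $J\ni j$ and of one uniform position and bit of $\tilde\beta$ in each group not containing $i$. As before, $(y,R)$ is hypercontractive, and

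$$\Delta(R\mid x,z)\le\tfrac13\Delta(y\mid x,z).$$

This description also shows that $\pi_0(R\mid x,z)$ does not depend on $z$. Hence $\Delta(R\mid x)\le\Delta(R\mid x,z)$ by convexity of relative entropy. □

**Claim 6.** $\mathrm{KL}(\pi\|\pi_0)\le18\ln K+9\ln(1/\theta)$.

*Proof.* By the chain rule and Claim 5,

$$\Delta(x\mid R)\le\Delta(x,R)=\Delta(x)+\Delta(R\mid x)\le\ln(1/\theta)+\tfrac13\Delta(y\mid x,z).$$

Since $R$ is generated by the same rule under both distributions,

$$\Delta(x\mid y,z)=\Delta(x,R\mid y,z)=\Delta(R\mid y,z)+\Delta(x\mid y,z,R).$$

Combining these with Claims 4 and 5, we obtain

$$\tfrac23\Delta(x\mid y,z)\le\tfrac13\Delta(y\mid x,z)+2\ln K+\ln(1/\theta).$$

Since $G$ is symmetric, the same inequality holds with $x$ and $y$ exchanged. Adding the two gives

$$\Delta(x\mid y,z)+\Delta(y\mid x,z)\le12\ln K+6\ln(1/\theta). \tag{11}$$

The left side of (11) equals $2\Delta(x,y\mid z)-\Delta(x\mid z)-\Delta(y\mid z)$. By Lemmas 2.6(iii) and 2.5(b), this is at least $\frac23\Delta(x,y\mid z)$. Finally, $\Delta(x,y\mid z)=\mathrm{KL}(\pi\|\pi_0)$, because $\Delta(z)=0$. □

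By the definitions of $\pi$ and $\pi_0$, Jensen's inequality and Claim 6,

$$\begin{aligned}\frac1\Phi\sum_zc(z)\|M'\|_{1,z}&=\mathrm E_{\pi_0}\left[(\pi/\pi_0)^{1/4}\right]=\mathrm E_\pi\left[(\pi/\pi_0)^{-3/4}\right]\\&\ge\exp\left(-\tfrac34\,\mathrm{KL}(\pi\|\pi_0)\right)\ge K^{-14}\theta^{7}.\end{aligned}$$

This proves Lemma 3.4.

### 3.3 Proofs of the theorems

*Proof of Theorem 3.2.* Let $k:=\lceil29\log_3K\rceil+11$. Then

$$2k\le40\log(2K)\qquad\text{and}\qquad3\sqrt{K3^{-k}}\cdot2^7K^{14}<1. \tag{12}$$

Suppose that $\deg_\pm f>2k$. Apply Lemma 2.2 to the polynomials of degree at most $2k$, and extend the resulting $\psi$ by zero outside $Z$. Let $c:=\psi f$ on $Z$, and $c:=0$ elsewhere. Fix $z_0$ with $c(z_0)>0$. The matrix $M$ has no zero entry on the fiber $F$ of $z_0$. Apply Lemma 3.4 with

$$\lambda:=c(z_0)\,|F|^{-1/4}\min_{(x,y)\in F}|M(x,y)|>0 .$$

We claim that $\theta\ge1/2$. If not, then some $(x,y)\in F$ has $u(x)=v(y)=0$, because $U_{z_0}$ has uniform marginals. This entry is unchanged in $M'$, so $\theta\lambda\ge c(z_0)\|M'\|_{4,z_0}\ge\lambda$, a contradiction.

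The matrix $M'$ has the same rank and the same signs as $M$. Let $p$ be the polynomial that Lemma 3.3 gives for $M'$. If $f(z)=0$, then $M'$ vanishes on the fiber of $z$, and so $p(z)=0$ by (3). If $f(z)=\pm1$, then $|\psi(z)|=c(z)$ and $\psi(z)\mathrm E_z[M']=c(z)\|M'\|_{1,z}$. Hence

$$0=\sum_z\psi(z)p(z)\ \ge\ \sum_zc(z)\|M'\|_{1,z}-3\sqrt{K3^{-k}}\sum_zc(z)\|M'\|_{4,z}.$$

The right side is positive by (8), (12) and $\theta\ge1/2$. This is a contradiction. □

For Theorem 3.1 we need an estimate in terms of the $L^2$ norm.

**Lemma 3.5.** Let $0<\epsilon\le1$ and $k:=\lceil30\log_3(3K/\epsilon)\rceil$. Suppose that $\sum_z\psi(z)p(z)=0$ for all polynomials $p$ of degree at most $2k$. Then every matrix $M$ of rank at most $K$ satisfies

$$\Big|\sum_z\psi(z)\,\mathrm E_z[M]\Big|\le\epsilon\sum_z|\psi(z)|\,\|M\|_{2,z}. \tag{13}$$

*Proof.* Let $\Phi_2:=\sum_z|\psi(z)|\|M\|_{2,z}$. We may assume that $\Phi_2>0$. Put $\theta_0:=\epsilon^2/8$, and apply Lemma 3.4 with $c=|\psi|$ and $\lambda=K^{14}\theta_0^{-8}\Phi_2$. Since $|M'|\le|M|$, (8) gives $\theta^8\lambda\le K^{14}\Phi_2$. That is, $\theta\le\theta_0$.

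On every fiber, $M$ and $M'$ differ with probability at most $2\theta_0$, and $|M-M'|\le|M|$. So

$$|\mathrm E_z[M-M']|\le\sqrt{2\theta_0}\,\|M\|_{2,z}=\tfrac\epsilon2\|M\|_{2,z}.$$

By Lemma 3.3 applied to $M'$ and the assumption on $\psi$,

$$\Big|\sum_z\psi(z)\,\mathrm E_z[M']\Big|\le3\sqrt{K3^{-k}}\;\theta\lambda\le3\sqrt{K3^{-k}}\;K^{14}\theta_0^{-7}\Phi_2\le\tfrac\epsilon2\Phi_2 .$$

The last step uses $3^k\ge(3K/\epsilon)^{30}\ge36\cdot8^{14}K^{29}\epsilon^{-30}$. The two estimates together give (13). □

*Proof of Theorem 3.1.* Take $k$ as in Lemma 3.5, and note that $2k\le40\log(4K/\epsilon)$. Let $p^*$ minimize $\|f-p\|_D$ among polynomials of degree at most $2k$, and put $h:=f-p^*$. By the normal equations, $\psi(z):=D(z)h(z)$ satisfies the assumption of Lemma 3.5, and $\mathrm E_D[hf]=\|h\|_D^2$.

For each $x$, let $g_x$ minimize $\|f_x-g\|_{D_x}$ over $\mathcal P$. It is an orthogonal projection of $f_x$, so $\|g_x\|_{D_x}\le1$. The matrix $M(x,y):=g_x(w(y))$ has rank at most $K$.

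Draw $z\sim D$ and $(x,y)\sim U_z$. Then $x$ is uniform and independent of $z$. Given $x$, the point $w(y)$ has law $D_x$, and $f_x(w(y))=f(z)$. With $\mathrm{err}:=\max_x\|f_x-g_x\|_{D_x}$, it follows that

$$\mathrm E\left[M(x,y)^2\right]\le1,\qquad\mathrm E\left[(f(z)-M(x,y))^2\right]\le\mathrm{err}^2 .$$

By (13) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\|h\|_D^2&=\mathrm E\left[h(z)\,(f(z)-M(x,y))\right]+\sum_z\psi(z)\,\mathrm E_z[M]\\&\le\|h\|_D\cdot\mathrm{err}+\epsilon\sum_zD(z)\,|h(z)|\,\|M\|_{2,z}\\&\le\|h\|_D\,(\mathrm{err}+\epsilon).\end{aligned}$$

Hence $\mathrm{err}\ge\|h\|_D-\epsilon$, which implies (1). □

### 3.4 Relating to concept classes and communication

The unbounded-error communication complexity of a sign matrix equals the logarithm of its sign-rank, up to an additive constant [13]. So Theorem 3.2 gives the lifting theorem asked for in [12].

**Corollary 3.6.** For every total or partial Boolean function $f$, the sign-rank of $f\circ G^n$ is at least $2^{\deg_\pm f/40-1}$. Its unbounded-error communication complexity is at least $\frac1{40}\deg_\pm f-O(1)$.

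The same bounds hold for every gadget that contains $G$ as a submatrix. This includes the index function and the inner product modulo 2 on $N$ bits. The linear dependence on $\deg_\pm f$ cannot be improved in general, since the parity of $d$ variables has threshold degree $d$ and lifts to a problem with $O(d)$ relevant input bits.

In the setting of [1], Theorem 3.2 says that a small space cannot beat the zero function.

**Corollary 3.7.** Let $f:\{-1,+1\}^n\to\{-1,+1\}$ have threshold degree $d$. Let $\mathcal P$ be a space of real functions on $\{-1,+1\}^{Nn}$ of dimension $K<2^{d/40-1}$. Then there are $x\in\Gamma^n$ and a distribution $D'$ on $\{-1,+1\}^{Nn}$ such that

$$\min_{g\in\mathcal P}\|f_x-g\|_{D'}^2=1 .$$

*Proof.* Suppose that every $f_x$ equals $\mathrm{sign}(g_x)$ for some $g_x\in\mathcal P$. Then the matrix $g_x(w(y))$ contradicts Theorem 3.2. So Lemma 2.2 applies to some $f_x$. Under the distribution $D'$ proportional to $|\psi|$, this $f_x$ is orthogonal to $\mathcal P$. □

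The condition on small probabilities in [1] does not prevent this failure. If we mix $D'$ with the uniform distribution with weight $\mu$, then every instance has probability at least $\mu2^{-Nn}$, and the squared error is still at least $1-\mu$.

Finally we consider $\mathbf{AC}^0$. Here the constant size of $G$ lets us keep both the depth and the order of the number of variables. The notation $\tilde\Omega$ hides polylogarithmic factors.

**Corollary 3.8.** For every fixed $k\ge3$, there is an explicit family of polynomial-size circuits of depth $k$ on $\{-1,+1\}^n\times\{-1,+1\}^n$ whose sign-rank is

$$\exp\left(\tilde\Omega\left(n^{\frac{k-1}{k+1}}\right)\right).$$

*Proof.* Sherstov and Wu [5, Theorem 1.1] give explicit polynomial-size circuits $f$ of depth $k$, with bottom fan-in $O(\log n)$ and threshold degree $\tilde\Omega(n^{(k-1)/(k+1)})$. Encode each element of $\Gamma$ by $m+39$ bits. In $f\circ G^n$, every literal and every bottom gate of $f$ becomes a function of $O(\log n)$ bits. Write it as a polynomial-size DNF where it feeds an OR gate, and as a CNF where it feeds an AND gate. After merging adjacent gates of the same type, we have a circuit of depth $k$ on $O(n)$ bits. Now apply Corollary 3.6. □

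The sign-rank bounds in [5] have exponent $1-\frac1{j+1}$ at depth $3j$ and exponent $1-\frac1{j+1.5}$ at depth $3j+1$. Corollary 3.8 matches them at depths 3 and 4, and has a larger exponent at every depth from 5 on. For example, the exponent at depth 5 rises from $3/5$ to $2/3$.

## 4 Conclusions

We showed that a function space of dimension $K$ is no more powerful than polynomials of degree $O(\log K)$, once the relevant variables are hidden among a constant factor more variables. This holds for least square approximation to constant additive accuracy under each distribution, and it holds for sign representation. In particular, every lower bound on threshold degree gives a lower bound on sign-rank, without the construction of a smooth distribution.

The results concern a space that is fixed in advance, as in GFAA. They do not restrict learners that build their features from the examples. Our gadget is constant but very large, and it remains open whether Theorem 3.2 holds for gadgets on a few bits, such as the one in [7].
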